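\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof of the Randomized Extrapolated Method\\ for Generalized Variational Inequalities of Minty Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Randomized Extrapolated Method of Diakonikolas solves monotone variational inequalities with a finite-sum operator using two component evaluations per iteration. Its known analysis tracks an error sequence through nested sums, and treats the expected supremum of the gap as a separate case that needs an imported lemma. We give a short, self-contained proof of the same theorem, for the same algorithm and in arbitrary norms. The point against which the gap is measured is allowed to be random, and we follow it through its conditional expectations. All the guarantees then become special cases of one inequality, and the variance analysis reduces to one triangle inequality. No constant gets worse: one hypothesis is dropped, and the factor $2$ in the bound on the expected supremum becomes $7/6$.
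\end{abstract}

\section{Introduction}

Block coordinate methods and variance-reduced methods both save work by evaluating only a small part of an operator in each iteration. For monotone variational inequalities, Diakonikolas \cite{D24} introduced an algorithm that plays both roles, the Randomized Extrapolated Method (REM). When the Lipschitz constants of the $m$ parts are very uneven, it can be faster than full vector update methods by a factor of order $m$.

These gains rest on one convergence theorem, \cite[Theorem 1]{D24}. Its proof uses three lemmas, a fourth lemma taken from \cite{AM22}, and a final argument with two cases. The contribution of this paper is a proof with two short lemmas, no cases, and no imported result beyond textbook inequalities. We first fix the setting and recall the theorem, and then describe the work on which the proof draws.

\subsection{Problem Setup}

Let $\|\cdot\|$ be any norm on $\R^d$, with dual norm $\|\cdot\|_*$. A function $f$ is $\mu$-strongly convex if
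\begin{equation}\label{eq:sc}
f((1-t)c+tu)\le(1-t)f(c)+tf(u)-\tfrac{\mu}{2}t(1-t)\|u-c\|^2
\end{equation}
for all $c,u$ in its domain and $t\in[0,1]$. Let $g$ be proper, lower semicontinuous, and $\gamma$-strongly convex, with $\gamma\ge0$ and domain $\X$. Let $F=\sum_{j=1}^mF_j$ be monotone on $\X$. The Generalized Minty Variational Inequality (GMVI) asks for $x^*\in\X$ with
\begin{equation}\label{eq:P}\tag{P}
\ip{F(x),x-x^*}+g(x)-g(x^*)\ge0\qquad\text{for all }x\in\X.
\end{equation}
The error of a point $u$ against a \emph{comparator} $x\in\X$ is
\[
\Gap(u,x):=\ip{F(x),u-x}+g(u)-g(x).
\]

Fix probability vectors $p,q\in\R^m$ with positive entries, and let $q_*:=\min_jq_j$. Let $L\in(0,\infty)$ satisfy
\begin{equation}\label{eq:L}
\sum_{j=1}^m\frac{\|F_j(u)-F_j(u')\|_*^2}{p_jq_j^2}\le L^2\|u-u'\|^2\qquad\text{for all }u,u'\in\X.
\end{equation}
The best such constant is the parameter $L_{\mathbf{p,q}}$ of \cite{D24}. Given a starting point $x_0\in\X$, write $h:=D(\cdot,x_0)$, where $D$ is the Bregman divergence of a $1$-strongly convex function. Thus $h:\X\to[0,\infty)$ is $1$-strongly convex and $h(x_0)=0$.

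We use strong convexity in the following standard form. If $f$ is $\mu$-strongly convex and $u$ is a random point with finitely many values in its domain, then
\begin{equation}\label{eq:growth}
\E f(u)\ge f(c)+\tfrac{\mu}{2}\,\E\|u-c\|^2\qquad\text{if $c$ minimizes $f$, or if $c=\E u$.}
\end{equation}
Either assumption gives $f(c)\le\E f((1-t)c+tu)$. To obtain \eqref{eq:growth}, insert \eqref{eq:sc}, subtract $f(c)$, divide by $t$, and let $t\downarrow0$.

\subsection{Main Result}\label{sec:result}

REM uses deterministic step sizes $a_i>0$ and produces iterates $x_i$, for $i\ge1$. Set $a_0=A_0=0$ and
\[
A_k:=\sum_{i=1}^ka_i,\qquad\mu_k:=1+\gamma A_k,\qquad\bar x_k:=\frac1{A_k}\sum_{i=1}^ka_ix_i.
\]
We assume that there are numbers $w_i$ such that
\begin{equation}\label{eq:S}\tag{S}
\frac{a_i^2}{\mu_i}\le w_i\le\frac{\mu_{i-1}}{100L^2}\qquad\text{and}\qquad w_{i+1}\le\Big(1+\frac{q_*}{5}\Big)w_i\qquad\text{for all }i\ge1.
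\end{equation}
The two standing hypotheses of \cite[Theorem 1]{D24} are exactly \eqref{eq:S} with $w_i=a_i^2/\mu_i$. That theorem bounds the expected gap against a fixed comparator and the expected squared distance to a solution. If $\gamma=0$ and also $150L^2a_i^2\le1$, it bounds the expected supremum of the gap by $2\sup_\X h/A_k$. Finally, it gives a rate at which $A_k$ can grow.

We derive all three bounds from a single inequality. For every comparator $x\in\X$, which may be any function of the random draws of the first $k$ iterations,
\begin{equation}\label{eq:main}
\E\Big[A_k\Gap(\bar x_k,x)+\frac{\mu_k}{4}\|x-x_k\|^2\Big]\le\E h(x)+\frac{\mu_k}{6}\big(\E h(x)-h(\E x)\big).
\end{equation}
The last term is the cost of letting $x$ depend on the run, and it vanishes when $x$ is fixed. Theorem~\ref{thm:main} gives the full statement, including the step sizes.

\subsection{Related Work}

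The algorithm, the parameter $L$, and the theorem are due to Diakonikolas \cite{D24}, and we know of no other proof of the theorem. We keep two elements of that proof: the form of the estimate function in Lemma~\ref{lem:gap}, and the computation of the effect of one table update in Lemma~\ref{lem:var}. REM builds on operator extrapolation \cite{KLL22,SD23} and on the table of SAGA \cite{DBL14}. More recent papers analyze other variance-reduced optimistic methods through Euclidean residuals \cite{TN26,NNT26}, and a table-based extragradient method for saddle point problems \cite{N26}. They concern different algorithms and guarantees.

Each tool that we bring to REM is known elsewhere. The telescoping sum in Lemma~\ref{lem:gap} is the usual analysis of optimistic follow-the-regularized-leader \cite{RS13,SALS15,JGS17}. Bounding a whole sequence in a weighted norm, as in Lemma~\ref{lem:var}, is a small-gain argument; see \cite{NOS17} for its use in optimization. The increments of a martingale are controlled by a uniformly convex function, an idea that goes back to Pisier \cite{P75}. In Bayesian regret analysis, this is applied to the conditional expectations of the best action in hindsight \cite{RV16}, \cite[Theorem 3]{LS19}. We apply it to the comparator. It replaces the auxiliary mirror descent sequence of \cite{NJLS09}, which underlies the lemma that \cite{D24} takes from \cite{AM22}. Everything we need from these sources is proved here.

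\section{Randomized Extrapolated Method: Algorithm Description}

Algorithm~\ref{alg:rem} is \cite[Algorithm 1]{D24}, with the extrapolated operator substituted into the update of $z_i$. It stores one value $\widetilde F_{i,j}$ for each component, and we write $\widetilde F_i:=\sum_j\widetilde F_{i,j}$. As in \cite{D24}, the minimizers in the algorithm are assumed to exist.

\begin{algorithm}[ht]
\caption{Randomized Extrapolated Method \cite{D24}}\label{alg:rem}
\begin{algorithmic}[1]
\State $z_0\gets0$, and $\widetilde F_{-1,j}\gets\widetilde F_{0,j}\gets F_j(x_0)$ for all $j$
\For{$i=1,2,\dots$}
\State Draw $j_i\sim p$ and $j_i'\sim q$, independently of each other and of the past
\State $z_i\gets z_{i-1}+a_i\widetilde F_{i-1}+\frac{a_{i-1}}{p_{j_i}}\big(F_{j_i}(x_{i-1})-\widetilde F_{i-2,j_i}\big)$\label{line:z}
\State $x_i\gets\argmin_{u\in\X}\{\ip{z_i,u}+A_ig(u)+h(u)\}$\label{line:x}
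\State $\widetilde F_{i,j}\gets F_j(x_i)$ if $j=j_i'$, and $\widetilde F_{i,j}\gets\widetilde F_{i-1,j}$ otherwise\label{line:table}
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\E_i$ denote expectation conditioned on the draws of the first $i$ iterations, so that $\E_0=\E$. Every random variable below takes finitely many values.

The last term in Line~\ref{line:z} is computed in iteration $i$, but it corrects the estimate of $F(x_{i-1})$. We therefore assign it to iteration $i-1$. For $i\ge0$, define
\[
r_{i,j}:=F_j(x_i)-\widetilde F_{i-1,j},\qquad v_i:=\frac{r_{i,j_{i+1}}}{p_{j_{i+1}}},\qquad G_i:=\widetilde F_{i-1}+v_i.
\]
Note that $v_0=0$. If the run stops after iteration $k$, then $j_{k+1}$ is an extra draw used only in the analysis. Summing Line~\ref{line:z} gives the first identity below, and averaging over $j_{i+1}$ gives the other two:
\begin{equation}\label{eq:ids}
z_i=\sum_{t=1}^ia_tG_t-a_iv_i,\qquad G_i-F(x_i)=v_i-\E_iv_i,\qquad\E_i\|v_i\|_*^2=\sum_{j=1}^m\frac{\|r_{i,j}\|_*^2}{p_j}.
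\end{equation}
So REM is dual averaging with the unbiased estimates $G_t$, except that the newest correction $a_iv_i$ has not yet been added.

\section{Convergence Analysis}

We bound the gap in terms of the corrections $v_i$, and then bound the corrections by the movement of the iterates. Section~\ref{sec:proof} contains the whole proof, and Section~\ref{sec:complexity} records the resulting iteration counts.

\subsection{Gap Estimate and Main Convergence Result}\label{sec:proof}

Fix $k\ge1$ and a comparator $x\in\X$ that is a function of the draws of the first $k$ iterations. Define
\[
y_i:=\E_ix\quad(i\ge0),\qquad d_i:=x_{i+1}-x_i\quad(0\le i<k),\qquad d_k:=x-x_k.
\]
The $y_i$ form a martingale in $\X$ that runs from $y_0=\E x$ to $y_k=y_{k+1}=x$. The $d_i$ are the steps of the path $x_0,\dots,x_k,x$.

\begin{lemma}[Gap Bound]\label{lem:gap}
For any positive step sizes,
\[
A_k\,\E\,\Gap(\bar x_k,x)\le\E h(x)+\sum_{i=0}^k\E\Big[a_i\ip{v_i,\,y_{i+1}-y_i-d_i}-\frac{\mu_i}{2}\|d_i\|^2\Big].
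\]
\end{lemma}

\begin{proof}
For $u\in\X$, let $R_i(u):=h(u)+\sum_{t=1}^ia_t\big(\ip{G_t,u-x_t}+g(u)-g(x_t)\big)$. By \eqref{eq:ids}, the function $R_i-a_i\ip{v_i,\cdot}$ equals the objective in Line~\ref{line:x} up to an additive constant; for $i=0$ it equals $h$. It is therefore $\mu_i$-strongly convex with minimizer $x_i$. For every outcome of the draws, \eqref{eq:growth} gives
\[
R_i(x_i+d_i)-R_i(x_i)\ge a_i\ip{v_i,d_i}+\frac{\mu_i}{2}\|d_i\|^2,\qquad0\le i\le k.
\]
Since $R_i(x_{i+1})=R_{i+1}(x_{i+1})$ and $R_0(x_0)=0$, the left-hand sides sum to $R_k(x)$. This is a lower bound on $R_k(x)$. By monotonicity of $F$ and convexity of $g$,
\begin{align*}
A_k\Gap(\bar x_k,x)&\le\sum_{i=1}^ka_i\big(\ip{F(x_i),x_i-x}+g(x_i)-g(x)\big)\\
&=h(x)-R_k(x)+\sum_{i=1}^ka_i\ip{v_i-\E_iv_i,\,x-x_i},
\end{align*}
where the equality uses \eqref{eq:ids}. Insert the lower bound on $R_k(x)$ and take expectations. The first $i$ iterations determine $x_i$ and the first $i+1$ determine $v_i$, so the tower property gives
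\[
\E\ip{v_i-\E_iv_i,\,x-x_i}=\E\ip{v_i,x}-\E\ip{\E_iv_i,x}=\E\ip{v_i,y_{i+1}}-\E\ip{v_i,y_i}.\qedhere
\]
\end{proof}

The next lemma is the only place where the rule for updating the table matters.

\begin{lemma}[Second Moment Bound]\label{lem:var}
Under \eqref{eq:S},
\[
\sum_{i=1}^kw_i\,\E\|v_i\|_*^2\le\frac1{16}\sum_{i=0}^{k-1}\mu_i\,\E\|d_i\|^2.
\]
\end{lemma}

\begin{proof}
On sequences $u=(u_1,\dots,u_k)$ of random vectors, use the norm $N(u):=\big(\sum_{i=1}^kw_i\E\|u_i\|_*^2\big)^{1/2}$. Fix $j$, and split the sequence $r_j:=(r_{i,j})_{i=1}^k$ as $r_j=\delta_j+s_j$, where
\[
\delta_{i,j}:=F_j(x_i)-F_j(x_{i-1}),\qquad s_{i,j}:=F_j(x_{i-1})-\widetilde F_{i-1,j}.
\]
We have $s_{1,j}=0$, and $s_{i+1,j}=\mathbf 1\{j_i'\ne j\}\,r_{i,j}$ by Line~\ref{line:table}. The draw $j_i'$ is independent of $r_{i,j}$, so by \eqref{eq:S},
\[
N(s_j)^2=(1-q_j)\sum_{i=1}^{k-1}w_{i+1}\E\|r_{i,j}\|_*^2\le(1-q_j)\Big(1+\frac{q_j}{5}\Big)N(r_j)^2\le\Big(1-\frac{2q_j}{5}\Big)^2N(r_j)^2.
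\]
The triangle inequality $N(r_j)\le N(\delta_j)+N(s_j)$ now gives $N(r_j)\le\frac{5}{2q_j}N(\delta_j)$. By \eqref{eq:ids} and \eqref{eq:L},
\[
\sum_{i=1}^kw_i\E\|v_i\|_*^2=\sum_{j=1}^m\frac{N(r_j)^2}{p_j}\le\frac{25}{4}\sum_{j=1}^m\frac{N(\delta_j)^2}{p_jq_j^2}\le\frac{25L^2}{4}\sum_{i=1}^kw_i\E\|d_{i-1}\|^2.
\]
Finally, $\frac{25}{4}L^2w_i\le\frac1{16}\mu_{i-1}$ by \eqref{eq:S}.
\end{proof}

\begin{theorem}[Main Theorem]\label{thm:main}
Suppose that the step sizes of Algorithm~\ref{alg:rem} satisfy \eqref{eq:S}. Then \eqref{eq:main} holds for every $k\ge1$, and it implies the following bounds.
\begin{enumerate}
\item[(i)] For every fixed $x\in\X$,
\[
\E\,\Gap(\bar x_k,x)\le\frac{D(x,x_0)-\frac{1+\gamma A_k}{4}\,\E\|x-x_k\|^2}{A_k}.
\]
\item[(ii)] For every solution $x^*$ of \eqref{eq:P},
\[
\E\|x^*-x_k\|^2\le\frac{4D(x^*,x_0)}{1+\gamma A_k}.
\]
\item[(iii)] If $\gamma=0$, then
\[
\E\Big[\sup_{x\in\X}\Gap(\bar x_k,x)\Big]\le\frac{7\sup_{x\in\X}D(x,x_0)}{6A_k}.
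\]
\end{enumerate}
Further, let $\eta:=\sqrt{2/3}\,/(10L)$ and $\alpha:=\min\{q_*/11,\,\gamma/(10L)\}$. Any positive step sizes with $a_i\le b_i:=\max\{\eta,\alpha A_{i-1}\}$ satisfy \eqref{eq:S} with $w_i=b_i^2/\mu_i$. The choice $a_i=b_i$ gives $a_1=\eta$ and
\begin{equation}\label{eq:Ak}
A_k\ge\eta\max\{k,\,(1+\alpha)^{k-1}\}.
\end{equation}
\end{theorem}

\begin{proof}
Put $w_0:=0$. Since $a_i^2\le w_i\mu_i$, Young's inequality gives
\[
-a_i\ip{v_i,d_i}\le w_i\|v_i\|_*^2+\frac{\mu_i}{4}\|d_i\|^2,\qquad
a_i\ip{v_i,y_{i+1}-y_i}\le3w_i\|v_i\|_*^2+\frac{\mu_i}{12}\|y_{i+1}-y_i\|^2.
\]
Substituting into Lemma~\ref{lem:gap} and using $\mu_i\le\mu_k$, we obtain
\[
A_k\,\E\,\Gap(\bar x_k,x)\le\E h(x)+\sum_{i=0}^k\E\Big[4w_i\|v_i\|_*^2-\frac{\mu_i}{4}\|d_i\|^2\Big]+\frac{\mu_k}{12}\sum_{i=0}^k\E\|y_{i+1}-y_i\|^2.
\]
By Lemma~\ref{lem:var}, the first sum is at most $-\frac{\mu_k}{4}\E\|x-x_k\|^2$. Since $y_i=\E_iy_{i+1}$, inequality \eqref{eq:growth} gives $\E_i\|y_{i+1}-y_i\|^2\le2\big(\E_ih(y_{i+1})-h(y_i)\big)$. Hence the second sum is at most $2\big(\E h(x)-h(\E x)\big)$. This proves \eqref{eq:main}.

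\medskip\noindent\textbf{The three bounds.}
For (i), take $x$ constant in \eqref{eq:main}.

For (ii), take $x=x^*$ in (i) and use $\Gap(\bar x_k,x^*)\ge0$. This is Minty's classical observation: apply \eqref{eq:P} at $x^*+t(\bar x_k-x^*)$, use convexity of $g$, divide by $t$, and let $t\downarrow0$. The limit is valid because $F$ is continuous on $\X$ by \eqref{eq:L}.

For (iii), we have $\mu_k=1$ and $h\ge0$, so \eqref{eq:main} gives $A_k\E\,\Gap(\bar x_k,x)\le\frac76\sup_\X h$ for every random comparator $x$. On each of the finitely many outcomes, let $\Gap(\bar x_k,x)$ approach its supremum.

\medskip\noindent\textbf{Step sizes.}
Let $0<a_i\le b_i$ and $w_i=b_i^2/\mu_i$, so that $a_i^2/\mu_i\le w_i$. From $10Lb_i\le\max\{1,\gamma A_{i-1}\}\le\mu_{i-1}\le\mu_i$ we get $w_i\le\mu_{i-1}/(100L^2)$. From $\alpha A_i=\alpha A_{i-1}+\alpha a_i\le(1+\alpha)b_i$ we get $b_{i+1}\le(1+\alpha)b_i$, and hence $w_{i+1}/w_i\le(1+q_*/11)^2\le1+q_*/5$. Thus \eqref{eq:S} holds. If $a_i=b_i$, then $A_1=\eta$ and $A_i=\max\{A_{i-1}+\eta,\,(1+\alpha)A_{i-1}\}$, which gives \eqref{eq:Ak}.
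\end{proof}

Theorem~\ref{thm:main} covers every part of \cite[Theorem 1]{D24}. A comparator that is random but independent of the draws is handled by conditioning on it in (i). The choice $a_i=b_i$ meets the original step size conditions as stated: it has $w_i=a_i^2/\mu_i$, and for $\gamma=0$ it has $150L^2a_i^2=1$.

In \cite{D24}, the growth rate \eqref{eq:Ak} is written as an equality. The schedule defined by that equality need not meet the original conditions (see Section~\ref{sec:ex-steps}), so the formula there should be read as a lower bound. Our theorem nevertheless applies to that schedule too. It has $a_1=\eta$ and $A_{i-1}<A_i\le\max\{A_{i-1}+\eta,(1+\alpha)A_{i-1}\}$, which says that $0<a_i\le b_i$.

\paragraph{Comparison with the original proof.}
Three parts of the argument in \cite{D24} are no longer needed.
\begin{itemize}
\item \emph{The error sequence.} There, the estimate function is built from the extrapolated operators. The resulting errors need their own decomposition and a second telescoping sum \cite[Lemma 3]{D24}, and then a separate estimate of the boundary term. With $G_i$ in the estimate function, these errors do not arise, and the boundary term is the summand $i=k$.
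\item \emph{The nested sums.} There, the error of a table entry is bounded at each time by unrolling a recursion \cite[Lemma 2]{D24}. This bound is inserted in three places, and the resulting triple sums are reordered and compared with geometric series. Only the total over time is needed, and the triangle inequality bounds it directly.
\item \emph{The second case.} There, a random comparator requires the lemma from \cite{AM22}, another variance estimate, and an extra step size condition. Here it adds $y_{i+1}-y_i$ to an inner product that is already present.
\end{itemize}

\subsection{Sampling Distributions and Resulting Complexity}\label{sec:complexity}

The complexity bounds follow as in \cite{D24}. Take $a_i=b_i$. For $\gamma=0$, the expected supremum of the gap is at most $\epsilon$ after $O(1+L\sup_\X h/\epsilon)$ iterations. For $\gamma>0$, we have $\E\|x^*-x_k\|^2\le\epsilon$ after
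\[
O\Big(\Big(\frac1{q_*}+\frac L\gamma\Big)\log\Big(2+\frac{L\,D(x^*,x_0)}{\gamma\epsilon}\Big)\Big)
\]
iterations. Suppose that each $F_j$ is $L_j$-Lipschitz with $L_j>0$, and let $\Lambda:=\big(\sum_j\sqrt{L_j}\big)^2$. A minor variant of the importance sampling in \cite{D24} is $p_j=\sqrt{L_j/\Lambda}$ and $q_j=\frac12(p_j+1/m)$. It has $1/q_*\le2m$ and
\[
\sum_j\frac{L_j^2}{p_jq_j^2}\le4\sum_j\frac{L_j^2}{p_j^3}=4\Lambda^2,
\]
so both bounds hold with $L=2\Lambda$.

\section{Examples}

The two examples below explain two features of our argument. The proof does not depend on them.

\subsection{Centering in a Non-Euclidean Norm}

For random comparators, \cite{D24} bounds the variance of a correction by its second moment. This is valid for Euclidean norms, but it can fail for others. Let $v$ be uniform on the three vectors $(-1,1,1)$, $(1,-1,1)$, $(1,1,-1)$. Then $\|v\|_\infty=1$, while $\|v-\E v\|_\infty=4/3$. Lemma~\ref{lem:gap} moves the centering from $v_i$ to the comparator, so only uncentered second moments of $v_i$ occur in our proof.

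\subsection{The Schedule Defined by Equality}\label{sec:ex-steps}

Take $m=1$ and $\gamma=L$, so that $\alpha=1/11$, and define $A_k$ by equality in \eqref{eq:Ak}. We have $(12/11)^{43}<43$ and $45.9<(12/11)^{44}<46$. Hence $A_{43}=43\eta$, $A_{44}=44\eta$, and $45.9\eta<A_{45}<46\eta$. Since $\mu_{44}/\mu_{45}\ge A_{44}/A_{45}$,
\[
\frac{a_{45}^2/\mu_{45}}{a_{44}^2/\mu_{44}}\ge1.9^2\cdot\frac{44}{46}>\frac65.
\]
So this schedule violates \eqref{eq:S} if one insists on $w_i=a_i^2/\mu_i$. This is why we allow $w_i$ to be larger.

\section{Conclusion}

The convergence guarantees of REM all follow from inequality \eqref{eq:main}. To prove it, we assigned each correction to the iterate it corrects, measured the table error over the whole run at once, and followed the comparator through its conditional expectations. The algorithm and the order of its complexity are unchanged. Lemma~\ref{lem:gap} does not depend on how the table is refreshed from past information, so another refresh rule would need only a new version of Lemma~\ref{lem:var}. This may help with the question, raised in \cite{D24}, of whether $\big(\sum_j\sqrt{L_j}\big)^2$ can be replaced by $\sum_jL_j$.

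\begin{thebibliography}{99}

\bibitem{AM22}
A.~Alacaoglu and Y.~Malitsky.
Stochastic variance reduction for variational inequality methods.
In \emph{Proc.\ COLT}, 2022.

\bibitem{DBL14}
A.~Defazio, F.~Bach, and S.~Lacoste-Julien.
SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives.
In \emph{Proc.\ NIPS}, 2014.

\bibitem{D24}
J.~Diakonikolas.
A block coordinate and variance-reduced method for generalized variational inequalities of Minty type.
arXiv:2411.00979, 2024.

\bibitem{JGS17}
P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari.
A modular analysis of adaptive (non-)convex optimization: Optimism, composite objectives, and variational bounds.
arXiv:1709.02726, 2017.

\bibitem{KLL22}
G.~Kotsalis, G.~Lan, and T.~Li.
Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation.
\emph{SIAM Journal on Optimization}, 32(3), 2022.

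\bibitem{LS19}
T.~Lattimore and C.~Szepesv\'ari.
An information-theoretic approach to minimax regret in partial monitoring.
In \emph{Proc.\ COLT}, 2019. arXiv:1902.00470.

\bibitem{NOS17}
A.~Nedi\'c, A.~Olshevsky, and W.~Shi.
Achieving geometric convergence for distributed optimization over time-varying graphs.
\emph{SIAM Journal on Optimization}, 27(4), 2017.

\bibitem{NJLS09}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro.
Robust stochastic approximation approach to stochastic programming.
\emph{SIAM Journal on Optimization}, 19(4), 2009.

\bibitem{N26}
N.~T.~Nguyen, I.~Dorofeev, I.~Podlipnova, Y.~Dorn, and A.~Gasnikov.
Complexity of multiblock convex-concave saddle-point problems with general smooth coupling.
arXiv:2610.12656, 2026.

\bibitem{NNT26}
N.~Nguyen-Trung, I.~Necoara, and Q.~Tran-Dinh.
Optimistic gradient algorithms with randomized coordinate and variance reduction strategies for composite inclusions.
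arXiv:2611.00334, 2026.

\bibitem{P75}
G.~Pisier.
Martingales with values in uniformly convex spaces.
\emph{Israel Journal of Mathematics}, 20, 1975.

\bibitem{RS13}
A.~Rakhlin and K.~Sridharan.
Online learning with predictable sequences.
In \emph{Proc.\ COLT}, 2013.

\bibitem{RV16}
D.~Russo and B.~Van Roy.
An information-theoretic analysis of Thompson sampling.
\emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem{SD23}
C.~Song and J.~Diakonikolas.
Cyclic coordinate dual averaging with extrapolation.
\emph{SIAM Journal on Optimization}, 33(4), 2023.

\bibitem{SALS15}
V.~Syrgkanis, A.~Agarwal, H.~Luo, and R.~E.~Schapire.
Fast convergence of regularized learning in games.
In \emph{Proc.\ NIPS}, 2015.

\bibitem{TN26}
Q.~Tran-Dinh and N.~Nguyen-Trung.
Unbiased and biased variance-reduced forward-reflected-backward splitting methods for stochastic composite inclusions.
arXiv:2603.15576, 2026.

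\end{thebibliography}

\end{document}
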